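# The Optimal Bound on the Integrality Gap for Deterministic Causal Rounding under Any Pattern of Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-up rounding turns a relaxed control with $M$ modes into a binary one. Under vanishing constraints, only modes in the current support of the relaxed control may be selected. Manns, Kirches and Lenders bounded the resulting integrality gap by $\lfloor M/2\rfloor$ times the mesh size. For every prescribed family of supports and every norm, we determine the best constant that a deterministic causal algorithm can guarantee on all grids. It is the smallest radius of a compact convex set that contains the origin and whose faces contain certain reflected simplices. A variant of sum-up rounding attains it. In the maximum norm, a linear-time algorithm achieves $d/2$ if each mode shares supports with at most $d$ others, even where ordinary sum-up rounding needs $(M-1)/2$. We also give the optimal constant in closed form when at most $m$ modes vanish at a time.

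## 1. Introduction

Mixed-integer optimal control problems (MIOCPs) are often solved by relaxing the discrete control and rounding the relaxed solution [15]. After partial outer convexification, a problem with modes $v_1,\dots,v_M$ and a mode-dependent constraint $g$ reads

$$
\begin{aligned}
\min_{x,u,\omega}\ \Phi(x(1))\quad\text{s.t.}\quad&\dot x=\sum_{i=1}^M\omega_i f(x,u,v_i),\qquad x(0)=x_0,\\
&0\le\omega_i\, g(x,u,v_i)\quad(1\le i\le M),\qquad \omega(t)\in\{e_1,\dots,e_M\}.
\end{aligned}
$$

The relaxation replaces $\omega$ by a function $\alpha$ with values in the unit simplex. Where $\alpha_i$ vanishes, the relaxed solution need not satisfy the constraint of mode $i$, so the rounding must avoid that mode. On a grid of mesh size $\bar\Delta$, one seeks such a rounding with

$$
\sup_{t\in[0,1]}\Big\|\int_0^t\alpha(s)-\omega(s)\,ds\Big\|_\infty\le C\bar\Delta. \tag{P}
$$

Under suitable regularity assumptions, (P) controls the errors in state, objective and constraints [11, 15].

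Without vanishing constraints, sum-up rounding satisfies (P) with $C=H_M-1$, where $H_M=\sum_{j\le M}1/j$; see [11]. With them, Manns, Kirches and Lenders [14, Proposition 3.6] proved $C=\lfloor M/2\rfloor$ for the algorithm (SUR-SOS-VC). On equidistant grids, these two settings correspond to the chairman assignment and carpool problems. Coppersmith et al. [9] showed that $H_M-1$ and $(M-1)/2$ are the respective optimal constants of deterministic online algorithms. In control terms, these are the causal algorithms, which do not use future values of $\alpha$.

Other work relaxes the requirements on the algorithm or the bound. Horizon-dependent bounds for carpooling with pairs are given in [3] and, for randomized algorithms, in [12]. If all of $\alpha$ is known in advance, then $C=1$ is possible on equidistant grids [8, 17], but not on all grids [6].

The two causal constants above describe extreme situations: either no mode ever vanishes, or every set of modes can be a support. A given constraint $g$ usually produces a family of supports in between. In a gearbox, for instance, only a few consecutive gears are feasible at any speed. For the greedy rule and a given family, invariant error sets are studied in [1, 7]. We ask for the best rule, which can be much better than the greedy one.

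The closest precedent is Bárány's theory of balancing games [4], extended by Bárány and Lim [5]. There, each move is a choice between two vectors, winning strategies correspond to invariant sets, and the convex hull of a bounded invariant set contains a translate of a zonotope. We adopt this point of view. The new difficulty is a choice among the vertices of a simplex of arbitrary dimension.

### 1.1. Contributions

For every family $\mathcal F$ of supports and every norm, we characterize the optimal grid-independent constant of deterministic causal rounding as the value of a convex minimization problem over convex sets (Theorem 3.4). The lower bound holds even if the algorithm knows the whole sequence of supports in advance. The main step is to show that convex hulls of invariant sets are invariant, and to recognize them by their faces.

In the maximum norm, we obtain the following explicit replacements for $\lfloor M/2\rfloor$.

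- If each mode shares supports with at most $d$ others, a linear-time algorithm achieves $d/2$.
- For supports of at most $r$ consecutive modes, $2\le r\le (M+1)/2$, the optimal constant is $r-1$. The constant of (SUR-SOS-VC) remains $(M-1)/2$.
- If the only restriction is that at most $m$ modes vanish on each interval, the optimal constant is
$$m-\frac{m(m+1)}{2M}+\frac{M-m}{M}\,(H_{M-m}-1).$$
The cases $m=0$ and $m=M-1$ are the two constants of [9].

### 1.2. Structure of the Article

Section 2 fixes notation and Section 3 states the results. Section 4 proves the main theorem from a geometric proposition, which is established in Section 5. Section 6 derives the explicit constants, and Section 7 concludes.

## 2. Notation

Let $V=\{1,\dots,M\}$. For $x\in\mathbb R^M$ and $I\subset V$, put $x(I)=\sum_{i\in I}x_i$ and $\mathbf 1_I=\sum_{i\in I}e_i$. Let $X=\{x:x(V)=0\}$. For $\emptyset\ne F\subset V$, put
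$$E_F=\{e_i:i\in F\},\qquad S_F=\operatorname{conv}E_F .$$
Sums of sets are Minkowski sums. A *body* is a nonempty compact convex set, possibly without interior points.

For a nonempty compact set $A$ and $c\in\mathbb R^M$, let $\sigma_A(c)=\max_{x\in A}\langle c,x\rangle$, and let $A[c]$ be the set of maximizers. Likewise, let $F[c]=\{i\in F:c_i=\max_{j\in F}c_j\}$. We use the standard identities [16]
$$(\operatorname{conv}A)[c]=\operatorname{conv}(A[c]),\qquad (A+A')[c]=A[c]+A'[c],\qquad S_F[c]=S_{F[c]} .$$
Every relative boundary point of a body $L$ lies in $L[c]$ for some $c$ that is not constant on $L$. In that case $\dim L[c]<\dim L$.

An *input* consists of a measurable $\alpha:[0,1]\to S_V$ and a grid $0=t_0<\dots<t_N=1$. Put $h_n=t_n-t_{n-1}$ and $\bar\Delta=\max_nh_n$. Let $\alpha_n$ be the mean of $\alpha$ on the $n$-th interval, and let $F_n=\{i:\alpha_{n,i}>0\}$ be its *support*.

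A *rounding* selects $i_n\in F_n$ and sets $\omega=e_{i_n}$ on the $n$-th interval. Its control deviations are
$$\phi_0=0,\qquad \phi_n=\phi_{n-1}+h_n(\alpha_n-e_{i_n})\in X .$$
Each component of $\int_0^t(\alpha-\omega)$ is monotone on each interval. Hence the left side of (P) equals $\max_n\|\phi_n\|_\infty$.

## 3. Statement of the Result

**Definition 3.1** (Patterns and causal algorithms). A *pattern* is a nonempty family $\mathcal F$ of nonempty subsets of $V$. An input *follows* $\mathcal F$ if $F_n\in\mathcal F$ for all $n$. A rounding algorithm is *causal* if $i_n$ is a deterministic function of the grid, the entire sequence $F_1,\dots,F_N$, and the restriction of $\alpha$ to $[0,t_n]$.

Access to future supports only strengthens our lower bounds. None of our algorithms uses it.

**Definition 3.2** (Face condition). A body $K$ satisfies the *face condition for $F$* if

$$K[c]\ \text{ contains a translate of }\ -S_{F[c]}\qquad\text{for every }c\in\mathbb R^M .$$

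Let $\mathcal K(\mathcal F)$ be the set of bodies $K\subset X$ that contain $0$ and satisfy the face condition for all $F\in\mathcal F$.

The choice $c=0$ is included. It requires $K$ itself to contain a translate of $-S_F$.

**Definition 3.3** (Sum-up rounding with respect to a body). For a body $K\ni0$, let $|x|_K=\inf\{\lambda>0:x\in\lambda K\}\in[0,\infty]$. The algorithm (SUR-$K$) selects
$$i_n\in\operatorname*{arg\,min}_{i\in F_n}\ \big|\phi_{n-1}+h_n(\alpha_n-e_i)\big|_K .$$

If $K$ is the Euclidean unit ball, this rule maximizes $\phi_{n-1,i}+h_n\alpha_{n,i}$ over $F_n$. It is then (SUR-SOS-VC).

**Theorem 3.4** (The optimal bound). *Let $\mathcal F$ be a pattern.*

1. *If $K\in\mathcal K(\mathcal F)$, then (SUR-$K$) yields $\phi_n\in\bar\Delta K$ for all $n$ and all inputs that follow $\mathcal F$.*
2. *Let $B\subset X$ be a body that contains no member of $\mathcal K(\mathcal F)$. For every sufficiently large $N$, there are $F_1,\dots,F_N\in\mathcal F$ with the following property. On the equidistant grid with $N$ intervals, every causal algorithm yields $\phi_N\notin\bar\Delta B$ for some piecewise constant $\alpha$ with exactly these supports.*
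3. *For any norm, the smallest $C$ such that some causal algorithm guarantees $\max_n\|\phi_n\|\le C\bar\Delta$ on all inputs that follow $\mathcal F$ is*
$$C(\mathcal F)=\min_{K\in\mathcal K(\mathcal F)}\ \max_{x\in K}\|x\| . \tag{3.1}$$

We write $C_\infty(\mathcal F)$ for this constant in the maximum norm.

The *graph of $\mathcal F$* joins two distinct modes if some member of $\mathcal F$ contains both. Let $d_i$ be the degree of mode $i$, and define the zonotope
$$Z(\mathcal F)=\sum_{\{i,j\}\text{ edge}}\tfrac12\,[\,e_j-e_i,\ e_i-e_j\,].$$

**Theorem 3.5** (Sparse patterns).

1. *The causal Algorithm 6.1 needs no knowledge of $\mathcal F$ and uses $O(|F_n|)$ operations on the $n$-th interval. On inputs that follow $\mathcal F$, it yields $\phi_n\in\bar\Delta Z(\mathcal F)$. In particular, $|\phi_{n,i}|\le d_i\bar\Delta/2$.*
2. *If every edge of the graph is itself a member of $\mathcal F$, then this algorithm attains $C(\mathcal F)$ in every norm, and $C_\infty(\mathcal F)=\max_id_i/2$.*
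3. *Let $2\le r\le(M+1)/2$, and let $\mathcal F$ consist of all nonempty sets of at most $r$ consecutive modes. Then $C_\infty(\mathcal F)=r-1$. The smallest constant in (P) that is valid for (SUR-SOS-VC) on this pattern is $(M-1)/2$.*

**Theorem 3.6** (Few vanishing modes). *Let $0\le m<M$ and $k=M-m$. Let $\mathcal F_m$ consist of all sets of at least $k$ modes. Then*
$$C_\infty(\mathcal F_m)=m-\frac{m(m+1)}{2M}+\frac kM(H_k-1)\ \le\ m+\ln k, \tag{3.2}$$
*and (SUR-SOS-VC) attains this constant.*

The two situations can be combined into a bound that does not involve $M$.

**Corollary 3.7.** *For a pattern $\mathcal F$, let $U_i$ be the union of the members that contain $i$. Put $r=\max_{F\in\mathcal F}|F|$ and $\mu=\max\{|U_i\setminus F|:i\in F\in\mathcal F\}$. Then $C_\infty(\mathcal F)\le4\mu+2\ln r$.*

## 4. (SUR-$K$) Attains the Optimal Bound

### 4.1. Elementary properties

A nonempty compact set $R\subset\mathbb R^M$ is called *$F$-invariant* if
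$$R+S_F\subset R+E_F .$$
This means that for all $x\in R$ and $a\in S_F$, some $i\in F$ satisfies $x+a-e_i\in R$.

**Lemma 4.1.**

1. *If $R$ is $F$-invariant, then $R[c]$ is $F[c]$-invariant.*
2. *If $K$ satisfies the face condition for $F$, then $K[c]$ satisfies it for $F[c]$.*
3. *Let $K_1,\dots,K_p$ be bodies with weights $\lambda_l\ge0$. If the bodies that satisfy the face condition for $F$ have total weight at least $1$, then $\sum_l\lambda_lK_l$ satisfies it too.*
4. *$Z(\mathcal F)\in\mathcal K(\mathcal F)$.*

*Proof.* (1) Let $x\in R[c]$ and $a\in S_{F[c]}$. Write $x+a=x'+e_i$ with $x'\in R$ and $i\in F$. This point maximizes $c$ over $R+S_F$, so $x'\in R[c]$ and $i\in F[c]$.

(2) Fix $c'$ and put $I=F[c][c']$. For small $\varepsilon>0$ we have $F[c+\varepsilon c']=I$. Thus $z_\varepsilon-S_I\subset K[c+\varepsilon c']$ for some $z_\varepsilon$.

Suppose that points $x_\varepsilon\in K[c+\varepsilon c']$ converge to $x$ along a sequence $\varepsilon\to0$. Then $x\in K[c]$. Every $w\in K[c]$ satisfies $\langle c,x_\varepsilon\rangle\le\langle c,w\rangle$, and hence $\langle c',x_\varepsilon\rangle\ge\langle c',w\rangle$. So $x\in K[c][c']$. Any accumulation point $z$ of the bounded family $z_\varepsilon$ therefore satisfies $z-S_I\subset K[c][c']$.

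(3) The face $\sum_l\lambda_lK_l[c]$ contains a translate of $-\lambda S_{F[c]}$ for some $\lambda\ge1$. This set contains a translate of $-S_{F[c]}$.

(4) The face $Z(\mathcal F)[c]$ is a translate of the sum of the segments whose edges satisfy $c_i=c_j$. Let $F\in\mathcal F$ and $i\in I=F[c]$. The face then contains a translate of $\sum_{j\in I\setminus\{i\}}[0,e_i-e_j]$, which contains $e_i-S_I$. □

By (3), $\mathcal K(\mathcal F)$ is closed under Minkowski convex combinations. The objective in (3.1) is convex with respect to such combinations, so (3.1) is a convex problem.

### 4.2. Deriving the upper bound

**Lemma 4.2.** *A body $K$ that satisfies the face condition for $F$ is $F$-invariant.*

*Proof.* We use induction on the dimension of $L=K+S_F$. The face condition for $c=0$ gives a point $z\in\bigcap_{i\in F}(K+e_i)$. This settles dimension zero.

Let $y\in L\setminus\{z\}$, and let $y'$ be the last point of $L$ on the ray from $z$ through $y$. Then $y'$ lies in a face $L[c]=K[c]+S_{F[c]}$ of smaller dimension. Lemma 4.1(2) and the induction hypothesis give $y'\in K+e_i$ for some $i\in F[c]$. Since $z\in K+e_i$ too, convexity yields $y\in K+e_i$. □

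*Proof of Theorem 3.4(1).* We have $\phi_0=0\in\bar\Delta K$. Suppose that $\phi_{n-1}\in\bar\Delta K$. By Lemma 4.2, some $i\in F_n$ satisfies $\phi_{n-1}+\bar\Delta(\alpha_n-e_i)\in\bar\Delta K$. Since $h_n\le\bar\Delta$, convexity gives $\phi_{n-1}+h_n(\alpha_n-e_i)\in\bar\Delta K$. The choice of $i_n$ implies $|\phi_n|_K\le\bar\Delta$, that is, $\phi_n\in\bar\Delta K$. □

### 4.3. Deriving the lower bound

An arbitrary algorithm may keep its deviations in a nonconvex set. The next proposition shows that nothing is gained by this. Its proof is postponed to Section 5.

**Proposition 4.3.** *If $R$ is $F$-invariant, then $\operatorname{conv}R$ contains a translate of $-S_F$.*

**Corollary 4.4.** *The convex hull of an $F$-invariant set satisfies the face condition for $F$ and is $F$-invariant. In particular, the two properties are equivalent for bodies.*

*Proof.* By Lemma 4.1(1), Proposition 4.3 applies to $R[c]$ and $F[c]$ for every $c$. This gives the face condition, and Lemma 4.2 gives invariance. □

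*Proof of Theorem 3.4(2).* For compact $A\subset X$, possibly empty, define the compact set
$$P_F(A)=\{x\in X:x+S_F\subset A+E_F\}.$$
The operator $P_F$ is monotone and has two further properties.

- (a) $P_F(A)\subset\operatorname{conv}A$. Indeed, comparing support functions gives $\langle c,x\rangle\le\sigma_A(c)$ for all $x\in P_F(A)$ and all $c$.
- (b) $P_F$ commutes with intersections of decreasing sequences, because $E_F$ is finite.

Let $A$ be compact and convex. By (a), the iterates $P_F^n(A)$ decrease. By (b), their intersection $Q_F(A)$ is a fixed point of $P_F$, so it is empty or $F$-invariant. By monotonicity, it contains every $F$-invariant subset of $A$. By Corollary 4.4, it therefore contains its own convex hull. Thus $Q_F(A)$ is again compact and convex.

Let $G_1,G_2,\dots$ list every member of $\mathcal F$ infinitely often. Put $A_0=B$ and $A_l=Q_{G_l}(A_{l-1})$. By (b), the convex set $A_\infty=\bigcap_lA_l$ is a fixed point of $P_F$ for every $F\in\mathcal F$. If it contained $0$, Corollary 4.4 would make it a member of $\mathcal K(\mathcal F)$ inside $B$. Hence $0\notin A_l$ for some $l\ge1$.

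Using (b), choose $n_l,n_{l-1},\dots,n_1$ in this order such that
$$0\notin P_{G_l}^{n_l}\circ\dots\circ P_{G_1}^{n_1}(B).$$
This remains true when $n_1$ is increased. For every large $N$ we thus obtain $F_1,\dots,F_N\in\mathcal F$ such that the sets
$$W_N=B,\qquad W_{n-1}=P_{F_n}(W_n)$$
satisfy $0\notin W_0$.

Now fix a causal algorithm and the equidistant grid. Suppose that $x=\phi_{n-1}/\bar\Delta\notin W_{n-1}$. Then
$$\{a\in S_{F_n}:x+a\notin W_n+E_{F_n}\}$$
is nonempty and relatively open in $S_{F_n}$. It therefore contains a point $\alpha_n$ with support exactly $F_n$. Whichever mode the algorithm selects, $\phi_n/\bar\Delta\notin W_n$. Induction gives $\phi_N\notin\bar\Delta B$. □

*Proof of Theorem 3.4(3).* The set $\mathcal K(\mathcal F)$ is nonempty by Lemma 4.1(4). Invariance is preserved under Hausdorff limits. By Corollary 4.4 and Blaschke's selection theorem, the minimum in (3.1) is attained. Part (1) shows that this constant can be guaranteed. Part (2), applied to smaller balls in $X$, shows that no smaller constant can. □

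## 5. Construction of the Reflected Simplex

We prove Proposition 4.3 by induction on $|F|$. The case $|F|=1$ is trivial. Let $|F|\ge2$, and assume the proposition for all smaller sets.

Let $X_F$ be the span of $S_F-S_F$. The intersection of $R$ with a coset of $X_F$ that meets $R$ is again $F$-invariant. So we may assume that $R$ lies in one such coset. Put
$$K=\operatorname{conv}R,\qquad L=K+S_F,\qquad Y=R+S_F\subset L .$$
Let $\mathcal I$ be the family of nonempty proper subsets of $F$. For $I\in\mathcal I$, define
$$D_I=\bigcap_{i\in I}(K+e_i)=\{z:z-S_I\subset K\}.$$
The set $R[\mathbf 1_I]$ is $I$-invariant by Lemma 4.1(1). By the induction hypothesis, $D_I$ is nonempty, and hence a body.

Our aim is to show that the sets $K+e_i$ cover $L$. We begin with the boundary of $L$.

**Lemma 5.1.** *Let $w=x+\beta$, where $x\in K$ and $\beta\in S_F$ has support $J$. If $w\notin\operatorname{relint}L$, then*
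$$w=sz+(1-s)w'$$
*for some $s\in(0,1]$, $w'\in L$ and $z\in D_I$ with $J\subset I\in\mathcal I$.*

*Proof.* Start with $(R',I)=(R,F)$, and write $L'=\operatorname{conv}R'+S_I$. As long as $w\notin\operatorname{relint}L'$, choose $c$ that is not constant on $L'$ with $w\in L'[c]$, and replace $(R',I)$ by $(R'[c],I[c])$.

Throughout, $R'$ is $I$-invariant, $x\in\operatorname{conv}R'$, and $J\subset I$. Each replacement lowers $\dim L'$, so the process stops. At least one replacement takes place. The first one makes $I$ a proper subset of $F$, because a vector $c$ with equal entries on $F$ is constant on $L$.

For the final pair, the induction hypothesis gives $z$ with $z-S_I\subset\operatorname{conv}R'$. Thus $z\in D_I\cap L'$. Since $w\in\operatorname{relint}L'$, the point $w'=w+\varepsilon(w-z)$ lies in $L'\subset L$ for small $\varepsilon>0$. Take $s=\varepsilon/(1+\varepsilon)$. □

**Lemma 5.2.** $L=\bigcup_{i\in F}(K+e_i)$.

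*Proof.* The union is a closed subset of $L$. It suffices to show that it contains every $y\in\operatorname{relint}L$. Consider all representations of $y$ as a convex combination
$$y=s_0\,p+\sum_{I\in\mathcal I}s_Iz_I,\qquad p\in Y,\quad z_I\in D_I. \tag{5.1}$$

Every point $x+a$ of $L$ equals $\sum_{j\in F}a_j(x+e_j)$, and so is a convex combination of points of the sets $D_{\{j\}}$. Since $y$ is a relative interior point, it follows that there is a representation with $s_0>0$.

The representations form a compact set. Put $\rho_l=\sum_{|I|=l}s_I$, and choose a representation that maximizes
$$(s_0,\ \rho_{|F|-1},\ \dots,\ \rho_1) \tag{5.2}$$
lexicographically. Then $s_0>0$. By invariance of $R$, we have $p=x+e_i$ for some $x\in R$ and $i\in F$. If every $I$ with $s_I>0$ contains $i$, then all points used in (5.1) lie in $K+e_i$. In that case $y\in K+e_i$, as required.

Suppose instead that $s_J>0$ for some $J$ with $i\notin J$. Let $\beta$ be the barycenter of $S_J$, and let $0<\tau<\min\{s_0,s_J\}$. Define
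$$
\begin{aligned}
p'&=p+\frac{\tau}{s_0}(\beta-e_i)=x+\Big[\Big(1-\frac\tau{s_0}\Big)e_i+\frac\tau{s_0}\beta\Big],\\
w&=z_J+\frac\tau{s_J}(e_i-\beta)=(z_J-\beta)+\Big[\Big(1-\frac\tau{s_J}\Big)\beta+\frac\tau{s_J}e_i\Big].
\end{aligned}
$$
Then $p'\in Y$ and $s_0p'+s_Jw=s_0p+s_Jz_J$. Moreover, $z_J-\beta\in K$, and the bracket in the second line is a point of $S_F$ with support $J\cup\{i\}$. We can therefore write
$$w=sz+(1-s)w',\qquad s\in(0,1],\quad w'\in L,$$
with the following choice of $z$.

- If $w\in\operatorname{relint}L$, we take $z=p'$.
- Otherwise, Lemma 5.1 provides $z\in D_I$ with $J\cup\{i\}\subset I\in\mathcal I$.

Substitute this into (5.1). Expand $w'$ in points of the sets $D_{\{j\}}$, and merge terms that belong to the same convex set $D_{I'}$. This gives another representation of $y$, with $p'$ in place of $p$.

In the first case, $s_0$ has increased by $s_Js$. In the second case, $s_0$ and all $\rho_l$ with $l>|I|$ are unchanged. Since $|I|>|J|\ge1$, the total $\rho_{|I|}$ has increased by $s_Js$. Both cases contradict the maximality of (5.2). □

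*Proof of Proposition 4.3.* We use Klee's theorem [13]: if $q\ge2$ bodies have a convex union, and any $q-1$ of them have a common point, then all $q$ have a common point.

The bodies $K+e_i$, $i\in F$, have a convex union by Lemma 5.2. Any $|F|-1$ of them meet, because the sets $D_I$ are nonempty. A point $z$ common to all of them satisfies $z-S_F\subset K$. This completes the induction. □

## 6. Explicit Algorithms and Constants

### 6.1. Few vanishing modes

For the upper bound we control sums of several entries of the deviation, as in [11, 14]. For the lower bound we use the convexity of (3.1) to symmetrize.

*Proof of Theorem 3.6.* **Upper bound.** For $1\le t<M$ and $0\le s\le M$, put
$$\gamma_t=\frac1{\max\{1,t-m\}},\qquad \psi(s)=\sum_{t=1}^{M-1}\gamma_t\Big(\min\{s,t\}-\frac{st}M\Big).$$
Then $\psi\ge0$ and $\psi(0)=\psi(M)=0$. For $0<s<M$, we have $2\psi(s)-\psi(s-1)-\psi(s+1)=\gamma_s$. Define
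$$K_m=\{x\in X:x(I)\le\psi(|I|)\text{ for all }I\subset V\}\ni0 .$$

Every $x\in K_m$ satisfies $-\psi(M-1)\le x_i\le\psi(1)$. Since $\gamma_t$ is nonincreasing,
$$\psi(M-1)=\sum_t\gamma_t\frac tM\ \le\ \sum_t\gamma_t\frac{M-t}M=\psi(1)=\sum_{t=1}^m\frac{M-t}M+\sum_{l=1}^{k-1}\frac{k-l}{lM}.$$
The last expression is the constant in (3.2), and it is at most $m+\ln k$. It remains to show that (SUR-SOS-VC) keeps $\phi_n/\bar\Delta$ in $K_m$.

Let $x\in K_m$, $F\in\mathcal F_m$, $a\in S_F$ and $0<\theta\le1$. Put $y=x+\theta a$, and let $i$ maximize $y_i$ over $F$. We check the inequality for a set $I$ at the point $y-\theta e_i$. If $i\in I$ or $I\cap F=\emptyset$, then $(y-\theta e_i)(I)\le x(I)$, and we are done.

Otherwise, put $s=|I|<M$ and $q=|I\cap F|\ge1$. From $y(I\cap F)\le qy_i$ we get
$$(q+1)\,y(I)\le q\,y(I\cup\{i\})+y(I\setminus F)\le q\big(\psi(s+1)+1\big)+\psi(s-q).$$
Since $s-q\le m$, we have $\gamma_{s-q+l}\ge1/l$ for $1\le l\le q$. Summing second differences gives
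$$(q+1)\psi(s)-q\,\psi(s+1)-\psi(s-q)=\sum_{l=1}^q l\,\gamma_{s-q+l}\ge q .$$
Hence $y(I)\le\psi(s)$, as required. The case $\theta=1$ also shows that $K_m$ is $F$-invariant for all $F\in\mathcal F_m$.

**Lower bound.** Take a minimizer of (3.1), and form the Minkowski average $K$ of its images under all coordinate permutations. By Lemma 4.1(3), $K$ is a permutation-invariant minimizer.

Let $v$ be the lexicographically largest point of $K$. For $0\le j\le m$, put
$$V_j=\{j+1,\dots,M\},\qquad L_j=K[e_1]\cdots[e_j]=\{x\in K:x_l=v_l\text{ for }l\le j\}.$$
Since $V_j\in\mathcal F_m$, Lemma 4.1(2) shows that $L_j$ satisfies the face condition for $V_j$. Also, $L_j$ is symmetric in the coordinates from $V_j$, and each of these coordinates has maximum $v_{j+1}$ on $L_j$.

Let $1\le j\le m$. The face condition gives $z$ such that $z-e_j$ and $z-e_{j+1}$ lie in $L_{j-1}[e_j+e_{j+1}]$. Then $z_j,z_{j+1}\le v_j$ and $z_j+z_{j+1}-1\ge v_j+v_{j+1}$. It follows that
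$$v_{j+1}\le v_j-1\qquad(1\le j\le m). \tag{6.1}$$

Next, let $b_s=\max_{x\in L_m}x(I)$ for $I\subset V_m$ with $|I|=s$. By symmetry, this value depends only on $s$. We have $b_1=v_{m+1}$ and $b_k=-(v_1+\dots+v_m)$.

For $s\ge2$, the face condition gives $z$ with $z-e_i\in L_m[\mathbf 1_I]$ for all $i\in I$. Thus $z(I)=b_s+1$ and $z(I\setminus\{i\})\le b_{s-1}$. Summing over $i\in I$ yields
$$\frac{b_{s-1}}{s-1}\ge\frac{b_s}s+\frac1s .$$
Hence $b_1\ge b_k/k+H_k-1$. Together with (6.1), this gives
$$k(H_k-1)\le v_1+\dots+v_m+k\,v_{m+1}\le Mv_1-\frac{m(m-1)}2-km .$$
So $v_1$ is at least the constant in (3.2). □

### 6.2. Sparse patterns

The next algorithm keeps one account for each pair of modes. Pairwise accounts and reductions from groups to pairs appear in the work of Ajtai et al. [2]. The merging step is a deterministic version of pivotal sampling [10].

**Algorithm 6.1** (Pairwise sum-up rounding). Maintain numbers $b_{ij}=-b_{ji}$, initially zero. On the $n$-th interval, write $F_n=\{j_1,\dots,j_s\}$ and proceed as follows.

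1. Set $i\leftarrow j_1$ and $p\leftarrow h_n\alpha_{n,i}$.
2. For $j=j_2,\dots,j_s$:
   - Set $q\leftarrow h_n\alpha_{n,j}$.
   - If $|b_{ij}-q|\le|b_{ij}+p|$, set $b_{ij}\leftarrow b_{ij}-q$. Otherwise, set $b_{ij}\leftarrow b_{ij}+p$ and then $i\leftarrow j$.
   - Set $p\leftarrow p+q$.
3. Select $i_n=i$.

The matching lower bounds come from the following lemma. For two-element supports, it is a counterpart of Bárány's zonotope bound [4].

**Lemma 6.2.** *Let $K\in\mathcal K(\mathcal F)$ and $c,u\in\mathbb R^M$. Let $\tau_1,\dots,\tau_p$ be distinct real numbers. Suppose that $G_l\in\mathcal F$ and $i_l,j_l\in G_l[c+\tau_lu]$ for each $l$. Then*
$$\sigma_K(u)+\sigma_K(-u)\ge\sum_{l=1}^p|u_{i_l}-u_{j_l}| .$$

*Proof.* The convex function $\tau\mapsto\sigma_K(c+\tau u)$ has slopes in $[-\sigma_K(-u),\sigma_K(u)]$. Every $x\in K[c+\tau u]$ provides the subgradient $\langle u,x\rangle$ at $\tau$. The face at $\tau_l$ contains two points that differ by $e_{i_l}-e_{j_l}$. So the slope jumps there by at least $|u_{i_l}-u_{j_l}|$. □

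*Proof of Theorem 3.5.* (1) On the $n$-th interval, the algorithm transforms a mass vector $w=h_n\alpha_n$ into $h_ne_{i_n}$. Each comparison moves either the mass $q$ from $j$ to $i$, or the mass $p$ from $i$ to $j$. In both cases, $w+\sum_{i<j}b_{ij}(e_i-e_j)$ is unchanged. After the $n$-th interval, we therefore have
$$\phi_n=\sum_{i<j}b_{ij}(e_i-e_j).$$

Only accounts of edges are ever changed. The candidates $b_{ij}-q$ and $b_{ij}+p$ lie on opposite sides of $b_{ij}$ and differ by $p+q\le\bar\Delta$. If $|b_{ij}|\le\bar\Delta/2$, one of them thus satisfies the same bound. By induction, $\phi_n\in\bar\Delta Z(\mathcal F)$.

(2) Let $K\in\mathcal K(\mathcal F)$ and $u\in\mathbb R^M$. For each edge with $u_i\ne u_j$, put $\tau_{ij}=(c_j-c_i)/(u_i-u_j)$. These are distinct linear functions of $c$, so their values are distinct for a suitable $c$. Apply Lemma 6.2 to the sets $\{i,j\}$. This gives
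$$\tfrac12\big(\sigma_K(u)+\sigma_K(-u)\big)\ge\tfrac12\sum_{\{i,j\}\text{ edge}}|u_i-u_j|=\sigma_{Z(\mathcal F)}(u).$$
Thus $Z(\mathcal F)\subset\frac12\big(K+(-K)\big)$, and $Z(\mathcal F)$ minimizes (3.1) in every norm. Its radius in the maximum norm is $\max_id_i/2$.

(3) All degrees are at most $2r-2$, so $C_\infty(\mathcal F)\le r-1$.

For the converse, enumerate the modes $r+1,\dots,2r-1,r-1,\dots,1$, in this order, as $j_1,\dots,j_{2r-2}$. Put $c_{j_l}=l$, and let the other entries of $c$ be zero. Let $G_l$ be the set of consecutive modes with endpoints $r$ and $j_l$. Then $G_l[c+le_r]=\{r,j_l\}$. Lemma 6.2 gives $\sigma_K(e_r)+\sigma_K(-e_r)\ge2r-2$ for all $K\in\mathcal K(\mathcal F)$. Hence $C_\infty(\mathcal F)\ge r-1$.

By Theorem 3.6 with $m=M-1$, the constant of (SUR-SOS-VC) is at most $(M-1)/2$. To see that equality holds, consider equidistant grids. There the evolution of $x=\phi/\bar\Delta$ does not depend on $N$.

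Fix $0<\tau<1/2$. As long as some $i<M$ satisfies $x_i-x_{i+1}<1-2\tau$, supply the value $\tau e_i+(1-\tau)e_{i+1}$. The algorithm selects $i+1$, so $x$ changes by $\tau(e_i-e_{i+1})$. Each step lowers $\sum_i i\,x_i$ by $\tau$. Since $x$ stays bounded, the process stops after finitely many steps, and we take their number as $N$.

At that point, all consecutive differences are at least $1-2\tau$. Since $x(V)=0$, we get $x_1\ge(1-2\tau)(M-1)/2$. Now let $\tau\to0$. □

### 6.3. Combining the two constructions

*Proof of Corollary 3.7.* Call $F\in\mathcal F$ *small* if $|F|\le3\mu$, and *large* otherwise. Let $Z$ be the zonotope of the small sets, with $Z=\{0\}$ if there are none. A mode $i$ in a small set has $|U_i|\le4\mu$. So $Z$ has radius at most $2\mu$ in the maximum norm.

Let $I$ be the union of the large sets. For $i\in I$, let $K^{(i)}$ be the body $K_\mu$ of Section 6.1 for the mode set $U_i$, extended by zeros. It is $F$-invariant whenever $i\in F\in\mathcal F$. By Corollary 4.4, it satisfies the face condition for these $F$. Since $|U_i|-\mu\le r$, its radius is at most $\mu+\ln r$. Put
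$$\lambda_i=\frac1{|U_i|-\mu},\qquad K=Z+\sum_{i\in I}\lambda_iK^{(i)} .$$
If $F$ is large, then $\lambda_i\ge1/|F|$ for all $i\in F$. Lemma 4.1(3) and (4) give $K\in\mathcal K(\mathcal F)$.

The body $K^{(i)}$ contributes to coordinate $j$ only if some member of $\mathcal F$ contains both $i$ and $j$. In that case $i\in U_j$, and
$$|U_j|\le|U_i|+\mu\le2(|U_i|-\mu),$$
because $|U_i|>3\mu$. So at most $|U_j|$ bodies contribute to coordinate $j$, each with weight at most $2/|U_j|$. The radius of $K$ is therefore at most $2\mu+2(\mu+\ln r)$. □

## 7. Concluding Remarks

Theorem 3.4 replaces the constant $\lfloor M/2\rfloor$ of [14] by the optimal constant for the given pattern of vanishing constraints. Optimality refers to deterministic causal algorithms and to bounds that are uniform in the number of intervals. If every support is allowed, the constant is the known value $(M-1)/2$. For restricted patterns it can be independent of $M$. The algorithm (SUR-SOS-VC) is optimal when only the number of vanishing modes is restricted. For supports of at most $r$ consecutive modes, $2\le r\le(M+1)/2$, it loses the factor $(M-1)/(2r-2)$.

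Problem (3.1) is infinite-dimensional, and we have not given an efficient method to solve it for a general pattern. We also leave open whether, in the maximum norm, its minimum is always attained by a polytope described by inequalities $x(I)\le\psi(I)$, $I\subset V$.
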